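# On the uniqueness of the optimal diagonal in the semidefinite relaxation of the quadratic integer programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be any real symmetric $n\times n$ matrix. The quadratic integer program (QIP) $\gamma:=\max\{x^TQx: x\in\{-1,1\}^n\}$ is bounded above by its semidefinite relaxation (SDR) $\bar\gamma:=\min\{\operatorname{trace}(D): D \text{ diagonal},\ D-Q\succeq0\}$. We give an elementary proof of the known theorem that the SDR has exactly one minimizer. Given two distinct feasible points, we rescale one row and column in each of their matrices $D-Q$ and average the results. This gives a feasible point that differs from their midpoint only in that one arithmetic mean has become a harmonic mean, so its trace is smaller. No duality theorem, null space, eigenvalue estimate or Schur complement is used in this proof. We also include short derivations of the conditions of Malik, Jaimoukha, Halikias and Gungah for $\gamma=\bar\gamma$, and of their improved bound when $\gamma<\bar\gamma$.

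**Key words.** Quadratic integer programming – Semidefinite relaxation – Uniqueness – Diagonal scaling – Harmonic mean

## 1. Notation

All matrices are real. The $(i,j)$ entry of $A$ is $A_{ij}$, its transpose is $A^T$ and its null space is $\mathcal N(A)$. For symmetric $A\in\mathcal R^{n\times n}$ we write $A\succeq0$ if $x^TAx\ge0$ for every $x\in\mathcal R^n$, and $A\succeq B$ if $A-B\succeq0$. The identity matrix is $I$ and its $i$th column is $e_i$. Elements of $\{-1,1\}^n$ are called sign vectors.

## 2. Introduction

Given $Q=Q^T\in\mathcal R^{n\times n}$, we study the problem

$$\text{(QIP)}\qquad \gamma:=\max_{x\in\{-1,1\}^n}x^TQx \tag{1}$$

and its relaxation

$$\text{(SDR)}\qquad \bar\gamma:=\min_{\substack{D\text{ diagonal}\\ D-Q\succeq0}}\operatorname{trace}(D). \tag{2}$$

A matrix $D$ satisfying the constraints in (2) is called feasible. If $D$ is feasible and $x$ is a sign vector, then

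$$x^TQx=\operatorname{trace}(D)-x^T(D-Q)x\le\operatorname{trace}(D), \tag{3}$$

and so $\gamma\le\bar\gamma$.

Malik, Jaimoukha, Halikias and Gungah [7] analyze the gap $\bar\gamma-\gamma$ through the null space of $D-Q$ at the optimum. Their Theorem 1, which makes this space well defined, states that the minimizer of (2) is unique. The result was obtained earlier for the maximum-cut problem by Delorme and Poljak [6, Theorem 2], and in minimum trace factor analysis; see [5, 10] and [7, Remark 1]. We know three ways of proving it.

- The proof in [7] first establishes three optimality conditions. It then separates cases according to the nullity of a compressed matrix. Two Schur complement perturbations are needed.
- The Delorme–Poljak proof, as presented by de Carli Silva and Tunçel [4, Proposition 1 and Corollary 2], passes to the midpoint $\bar D$ of two minimizers and shows that their difference annihilates $\mathcal N(\bar D-Q)$. It splits $\mathcal R^n$ along this null space and perturbs $\bar D$. The step length is controlled by the least positive eigenvalue of $\bar D-Q$ and an operator norm.
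- The standard duality proof takes $X\succeq0$ with unit diagonal and $\operatorname{trace}(QX)=\bar\gamma$. Every minimizer satisfies $\operatorname{trace}((D-Q)X)=0$, hence $(D-Q)X=0$, hence $D_{ii}=(QX)_{ii}$; see [3, Proposition 2.1] for rank-one $X$. This deduction is short, but the existence of $X$ is the strong duality theorem for (2), which needs its own separation or optimality argument.

Our contribution is a proof that needs only the definition of $A\succeq0$ and the inequality between the harmonic and arithmetic means of two numbers. The plan of improving on a midpoint is that of [4, 6]. The difference is that we write down the better point in closed form, and its feasibility is evident from the construction. The weights we use come from the scalar case of the variational formula for the parallel sum [2]. We have not seen this construction applied to (2), although we know the proofs in [5, 6, 10] only at second hand.

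Section 3 contains the whole proof. Sections 4 and 5 derive the gap results of [7]; there the underlying ideas are those of [7] and only the presentation is shortened. Section 6 gives an example and concludes. None of our proofs relies on a cited result.

## 3. Uniqueness of the solution of the SDR problem

The following lemma improves on the average of two positive semidefinite matrices that agree off the diagonal.

**Lemma 1.** *Let $A,B\succeq0$ have the same off-diagonal entries, and suppose that $a:=A_{ii}$ and $b:=B_{ii}$ are different. Let $C$ be obtained from $(A+B)/2$ by replacing its $(i,i)$ entry $(a+b)/2$ with the smaller number $2ab/(a+b)$. Then $C\succeq0$.*

*Proof.* Since $a,b\ge0$ and $a\ne b$, we have $a+b>0$ and $4ab<(a+b)^2$, so the new entry is defined and smaller. Put

$$p=\frac{2b}{a+b},\qquad q=\frac{2a}{a+b},\qquad\text{so that}\quad p+q=2.$$

Multiply row $i$ and column $i$ of $A$ by $p$, and row $i$ and column $i$ of $B$ by $q$. Both matrices remain positive semidefinite, since we have only rescaled the variable $x_i$ in their quadratic forms. Their average is $C$. Indeed, entries outside row and column $i$ are not rescaled, and the remaining entries of the average are

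$$\frac{pA_{ij}+qB_{ij}}2=A_{ij}=B_{ij}\quad(j\ne i),\qquad\quad \frac{p^2a+q^2b}2=\frac{2ab}{a+b}.$$

Hence $C\succeq0$. □

The main theorem is an immediate consequence.

**Theorem 1.** *For every symmetric $Q$, the SDR problem has exactly one minimizer.*

*Proof.* A large multiple of $I$ is feasible, and every feasible $D$ has $D_{ii}\ge Q_{ii}$ for all $i$. The feasible matrices with trace at most a given number therefore form a closed and bounded set, so a minimizer exists.

Suppose that two minimizers $D_1$ and $D_2$ differ in position $(i,i)$. Apply Lemma 1 to $A=D_1-Q$ and $B=D_2-Q$. The matrix $C+Q$ is the diagonal matrix $(D_1+D_2)/2$ with one diagonal entry strictly lowered, so its trace is less than $\bar\gamma$. It is feasible because $C\succeq0$. This contradicts the definition of $\bar\gamma$. □

*Remark 1.* The uniqueness argument applies unchanged to any convex objective that is strictly increasing in each $D_{ii}$, such as a trace with positive weights. Every such objective has at most one minimizer on the feasible set of (2). □

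## 4. Conditions for the absence of a gap

From now on $D$ is the minimizer of (2), $A:=D-Q$ and $r:=\dim\mathcal N(A)$. We have $r\ge1$, since otherwise $D-\epsilon I$ would be feasible for small $\epsilon>0$. Let the columns of $V\in\mathcal R^{n\times r}$ be an orthonormal basis of $\mathcal N(A)$. Following [7], define the reduced rank problem

$$\gamma_r:=\frac1n\max_{x\in\{-1,1\}^n}x^TVV^Tx. \tag{4}$$

By Theorem 1, $r$, $VV^T$ and $\gamma_r$ depend on $Q$ alone. Let $P:=I-VV^T$ be the orthogonal projection onto the range of $A$. From (3), and from $x^Tx=n$ for sign vectors,

$$\bar\gamma-\gamma=\min_{x\in\{-1,1\}^n}x^TAx,\qquad\quad n(1-\gamma_r)=\min_{x\in\{-1,1\}^n}x^TPx. \tag{5}$$

In particular, $\gamma_r\le1$. The next result combines Lemma 2 and Corollary 2 of [7].

**Theorem 2.** *The following are equivalent:*

1. *$\gamma=\bar\gamma$.*
2. *$\mathcal N(A)$ contains a sign vector.*
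3. *$\gamma_r=1$.*

*Proof.* The matrices $A$ and $P$ are positive semidefinite, and both have null space $\mathcal N(A)$. Each minimum in (5) is therefore zero exactly when this space contains a sign vector. □

The second condition gives the test of [7, Corollary 1].

**Corollary 1.** *Order the coordinates so that $V=[\,V_1^T\ \ V_2^T\,]^T$ with $V_1\in\mathcal R^{r\times r}$ nonsingular. Then $\gamma=\bar\gamma$ if and only if $V_2V_1^{-1}z\in\{-1,1\}^{n-r}$ for some $z\in\{-1,1\}^r$, a condition which holds vacuously if $r=n$. It suffices to try $2^{r-1}$ vectors $z$.*

*Proof.* Such an ordering exists because $V$ has rank $r$. The element of $\mathcal N(A)$ whose first $r$ coordinates are $z$ has remaining coordinates $V_2V_1^{-1}z$, so Theorem 2 gives the criterion. Since $z$ and $-z$ pass or fail together, we may fix $z_1=1$. □

In [7], a lower bound on the rows of $V$ is a step towards uniqueness. We did not need it, but it also has a direct proof, and it settles the case $r=1$ as in [7, Corollary 3]; see also [8].

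**Corollary 2.** *Each row of $V$ has Euclidean norm at least $1/\sqrt n$. If $r=1$, then $\gamma=\bar\gamma$.*

*Proof.* Fix $i$ and $t>0$, and put $m=e_i^T(A+tI)^{-1}e_i>0$. The Cauchy–Schwarz inequality gives $x_i^2\le m\,x^T(A+tI)x$ for all $x\in\mathcal R^n$. Thus $D+tI-m^{-1}e_ie_i^T$ is feasible, and comparing its trace with that of $D$ gives $tm\ge1/n$. As $t\downarrow0$ we have $t(A+tI)^{-1}\to VV^T$, so $(VV^T)_{ii}\ge1/n$.

If $r=1$, the $n$ squared entries of $V$ sum to one, so each equals $1/n$. Then $\sqrt n\,V$ is a sign vector in $\mathcal N(A)$, and Theorem 2 applies. □

## 5. A tighter bound in the presence of a gap

Comparing the two minima in (5) gives the bound of [7, Lemma 3].

**Theorem 3.** *Suppose that $\gamma_r<1$. Then $A\ne0$ and, if $\mu$ is the least positive eigenvalue of $A$,*

$$\gamma\le\bar\gamma-n(1-\gamma_r)\mu<\bar\gamma. \tag{6}$$

*Proof.* By (5), $P\ne0$, and so $A\ne0$. The spectral theorem gives $A\succeq\mu P$. Hence (5) yields $\bar\gamma-\gamma\ge\mu\,n(1-\gamma_r)>0$. □

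*Remark 2.* The number $n(1-\gamma_r)$ is the squared distance from the set of sign vectors to $\mathcal N(A)$. Gap estimates in terms of such distances are developed in [9]. As observed in [7], the method of [1] solves (4) in polynomial time when $V$ is given and $r$ is fixed. □

## 6. Example and conclusions

To illustrate Lemma 1, take

$$Q=\begin{bmatrix}0&2\\2&0\end{bmatrix},\qquad D_1=\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad D_2=\begin{bmatrix}1&0\\0&4\end{bmatrix}.$$

Both $D_1$ and $D_2$ are feasible and have trace $5$. For $i=1$ the weights are $p=2/5$ and $q=8/5$. Rescaling $D_1-Q$ and $D_2-Q$ and averaging gives

$$C=\frac12\begin{bmatrix}16/25&-4/5\\-4/5&1\end{bmatrix}+\frac12\begin{bmatrix}64/25&-16/5\\-16/5&4\end{bmatrix}=\begin{bmatrix}8/5&-2\\-2&5/2\end{bmatrix}.$$

Thus $C+Q$ is feasible and has trace $41/10<5$. Here $\det C=0$, so the harmonic mean in Lemma 1 cannot in general be replaced by a smaller number.

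In conclusion, uniqueness for (2) follows from two closure properties of positive semidefinite matrices: they can be averaged, and one of their variables can be rescaled. Together these show that the midpoint of two distinct feasible points is never optimal. The gap criterion and the improved bound of [7] then follow from the two identities in (5).
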